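# A Round Hierarchy for Size-Constrained Gaussian Graphical Model Selection without Strong Faithfulness

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much interaction is needed to learn a Gaussian graphical model on $p$ variables when each measurement reveals at most $r$ of them. For fixed $r$ and maximum degree $d$, it is known that $O(p^2\log p)$ scalar samples suffice, with a constant that depends on strong faithfulness parameters. Without the size constraint, these parameters can be replaced by the minimum edge strength. We determine the price of making the same replacement under the constraint. Fix $d\ge3$, $r\ge d+1$ and $T\le d$. We construct faithful models of degree at most $d$, with all edge strengths at least $1/10$, on which every $T$-round algorithm needs $p^{d/T-o(1)}$ samples, whatever its running time. We also give a $T$-round algorithm that uses $O(p^{2+(d-1)/T}\log p)$ samples, so the exponent is correct to within 2. Hence $\Theta(d)$ rounds are necessary and sufficient for a sample exponent that does not grow with $d$.**

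***Index Terms*—Gaussian graphical models, active learning, rounds of adaptivity, sample complexity, lower bounds**

## I. Introduction

In many experiments only a few variables of a large system can be recorded together. The choice of variables can be revised as data arrive, but each revision means a new round of experiments. A structure learning method therefore spends two resources: samples and rounds.

Dasarathy [1] formulated Gaussian graphical model selection from measurements of size at most $r$. For fixed $r$ and maximum degree $d$, he recovers the graph in one round from $O(C_0^d\,p^2\log p)$ scalars, by covering all pairs of variables. His interactive algorithm, SC-AdPaCT, lowers the cost on graphs with uneven degrees and uses $\lceil\log_2d\rceil+1$ rounds. Both guarantees assume strong faithfulness: partial correlations of order at most $d$ stay away from $\pm1$, and the nonzero ones stay away from $0$. The constant $C_0$ depends on these two margins, and [1] notes that the second is difficult to check.

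When all variables can be measured at once, such margins are unnecessary. Misra, Vuffray and Lokhov [2] showed that $O(d\kappa^{-2}\log p)$ samples suffice, where $\kappa$ is the minimum normalized edge strength; see also [3]. It is natural to hope that the results of [1] can be improved in the same way.

We show that the number of rounds governs how far this improvement can go. Suppose that only the degree and the edge strength are controlled, and fix $d\ge3$, $r\ge d+1$, $\kappa\le1/10$ and $T\le d$. Then the optimal cost of $T$ rounds lies between $p^{d/T-o(1)}$ and $p^{2+(d-1)/T+o(1)}$. The lower bound is our main result. It shows that any algorithm with as few rounds as SC-AdPaCT needs a power of $p$ that grows like $d/\log d$. Our hard models are faithful, but their margins shrink with $p$, so there is no conflict with [1].

Active selection without a size constraint was studied in [4], [5]. In that setting, Scarlett and Cevher [6] proved lower bounds for active algorithms that match the best known passive ones. Lugosi et al. [7] recover graphs from queries to individual covariance entries. Chen et al. [8] recently proved a trade-off between rounds and energy for a different problem, the tomography of quantum Gaussian states. We know of no published lower bound for the problem of [1] that depends on the number of rounds.

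Several of our tools are borrowed. Nested random sets that are uncovered one round at a time are standard in parallel query lower bounds [9], [10]. Erickson [11] used widely separated scales against queries that involve few inputs. The new step is to realize such a structure in a fully observed Gaussian model of degree $d$ and constant edge strength, where progress requires guessing $d$ objects at once. Our algorithm combines Clarkson's sampling method [12], the leverage score argument of Cohen et al. [13], and best subset regression as in [2], [3].

## II. Problem Setup and Notation

Let $X\sim\mathcal N(0,\Sigma)$ take values in $\mathbb R^p$, with $\Sigma\succ0$ and $\Omega=\Sigma^{-1}$. The graph of the model joins $i\ne j$ when $\Omega_{ij}\neq0$, and $N(i)$ is the neighborhood of $i$. The *strength* of an edge is $|\Omega_{ij}|/\sqrt{\Omega_{ii}\Omega_{jj}}$. Let $\mathcal G(p,d,\kappa)$ be the class of models with maximum degree at most $d$ and all edge strengths at least $\kappa$.

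We write $H_A$ for the principal submatrix of $H$ indexed by $A$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $d_{\rm TV}$ is total variation distance.

The assumptions of [1] concern the partial correlations $\rho_{ij|S}$.

(A1) The model is faithful: $\rho_{ij|S}=0$ only if $S$ separates $i$ from $j$.

(A2) For $|S|\le d$, each $|\rho_{ij|S}|$ is either $0$ or lies in $[m,M]$, where $0<m\le M<1$.

Every finite family of faithful models satisfies (A2) for some $m$ and $M$. We are interested in guarantees that do not involve these two numbers.

**Definition 1** ($T$-round sample complexity). *In each of its $T$ rounds, a $T$-round $r$-constrained algorithm lists nonempty sets $S\subseteq[p]$ with $|S|\le r$, repetitions allowed. It then receives an independent sample of $X_S$ for each entry. The list may depend on a random seed and on all earlier rounds. The cost of the algorithm is the largest total number of scalars it can receive. We write $n_T=n_T(p,d,r,\kappa)$ for the least cost of such an algorithm that outputs the correct graph with probability at least $2/3$ on every model in $\mathcal G(p,d,\kappa)$.*

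## III. A Lower Bound for $T$ Rounds

Consider noisy linear readings of a large $(d-1)$-dimensional Gaussian factor. Any $d-1$ generic readings are dominated by the factor and reveal almost nothing about the noise. With $d$ readings, the observer can cancel the factor and see what lies beneath it. We nest $T$ such factors at widely separated scales. Each is shared by a random fraction, roughly $p^{-1/T}$, of the variables that share the previous one.

Throughout this section, $d\ge3$, $1\le T\le d$, $k=d-1$, and

$$B=\left\lfloor\Big(\frac{p}{20d^3\log_2p}\Big)^{1/T}\right\rfloor,\qquad \ell=\lceil4d^2\log_2p\rceil,\qquad \sigma_t=2^{-\ell t}.\tag{1}$$

We assume $B\ge2$, which implies $p\ge d^3$.

*The tree.* Take a rooted tree in which each node of depth $t$ has $B_t$ ordered children. Here $B_t=B$ for $t<T$, $B_T=2$, and $B_{T+1}=0$. The tree has at most $4B^T$ nodes.

*Cables.* We divide the variables into groups called cables. For each depth $t$ and each $i\in[k]$, there are as many cables of *type* $(t,i)$ as there are nodes of depth $t$.

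A cable of depth $t$ contains a path that consists of a *head*, then $\ell$ *ramp* variables, then $kB_t$ *spine* variables. Each spine variable has one further variable attached to it, called a *port*. The ports of a cable are indexed by $[B_t]\times[k]$. For a cable $a$, let $h_a$ be its head and $z_a$ its last ramp variable.

The cables use at most
$$4B^Tk(\ell+1+2k)\le20B^Td^3\log_2p\le p$$
variables. Any remaining variables are independent standard Gaussians.

*Vectors.* Number the cables by distinct integers in $[p]$. Let $F=I+\mathbf 1\mathbf 1^\top\in\mathbb Z^{k\times k}$, and let $R$ be a prime in $[p^{d+1},2p^{d+1}]$. A cable $a$ of type $(t,i)$ is given the row vector

$$v_a=R\,e_i^\top F^t+(1,a,a^2,\dots,a^{k-1}).\tag{2}$$

*Placements.* Everything so far may be known to the algorithm. The unknown is a *placement* $\pi$. For each type $(t,i)$, it specifies a bijection between the cables of that type and the nodes of depth $t$. Thus every node $u$ carries $k$ cables. Let $V_u$ be the matrix whose rows are their vectors, in order of $i$. Lemma 1 below shows that $V_u$ is invertible.

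*The model $P_\pi$.* By noise of scale $\tau$ we mean $\tau$ times a fresh standard Gaussian. In a cable $a$ of type $(t,i)$, the variables are generated as follows.

1. The $j$-th ramp variable equals its predecessor plus noise of scale $2^{-j}\sigma_t$.
2. Each spine variable and each port equals its neighbor on the side of the head, plus noise of scale $\sigma_{t+1}$.
3. If $t=0$, the head is noise of scale $\sigma_0$. Otherwise, suppose that $a$ is placed at the $j$-th child of $w$. Let $y\in\mathbb R^k$ list the ports with index $(j,i)$ in the $k$ cables at $w$. Then

$$h_a=v_aV_w^{-1}y+\text{noise of scale }\sigma_t.\tag{3}$$

These equations are acyclic, so they define a nonsingular Gaussian law $P_\pi$. Our hard family consists of small perturbations of these laws.

**Theorem 1.** *Let $d\ge3$, $1\le T\le d$ and $r\ge d$, and suppose that $B\ge2$ in (1). There is a finite family of faithful models in $\mathcal G(p,d,1/10)$ with the following property. Every $T$-round $r$-constrained algorithm that recovers the graph of each member with probability at least $1/2$ has cost greater than*

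$$\frac{B^d}{8\binom rd}.\tag{4}$$

*Proof:* We first record two properties of the vectors. Put $\Gamma=p^{2d}$.

**Lemma 1.** *If the rows of $V$ are the vectors of $k$ distinct cables, then $\|V\|\le\Gamma$ and $\|V^{-1}\|\le\Gamma^{k-1}$. Moreover, every entry of $v_aV_w^{-1}$ in (3) lies in $[1/2,5/2]$.*

*Proof:* We have $\|F\|=d$ and $\|F^{-1}\|=1$. The second summands in (2) form a matrix of norm at most $kp^{k-1}\le p^k$. Therefore
$$\|V\|\le\sqrt k\,Rd^{T+1}+p^k\le2p^{d+1}d^{d+2}\le p^{2d},$$
where the last step uses $p\ge d^3$ and $d\ge3$.

Modulo $R$, the integer matrix $V$ is a Vandermonde matrix with distinct nodes. Hence $|\det V|\ge1$, and so $\|V^{-1}\|\le\|V\|^{k-1}$.

For the last claim, let $f=e_i^\top F$, whose entries are $1$ or $2$. By (2), we can write
$$V_w=R(I+\Delta)F^{t-1},\qquad v_a=R(f+\delta)F^{t-1},$$
with $\|\Delta\|,\|\delta\|\le p^k/R\le p^{-2}$. Then
$$\|v_aV_w^{-1}-f\|=\|(\delta-f\Delta)(I+\Delta)^{-1}\|\le2(d+1)p^{-2}\le1/2.$$
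■

**Lemma 2.** *Every $P_\pi$ belongs to $\mathcal G(p,d,1/8)$. Its edges are those inside the cables, together with a clique on the head and the $k$ ports of each equation (3).*

*Proof:* Write the equation that generates variable $x$ as $\langle c_x,X\rangle=\text{noise of scale }\tau_x$. Then
$$\Omega=\sum_x\tau_x^{-2}c_xc_x^\top .$$
Each port occurs in exactly one equation (3), and the variables of that equation lie in different cables. Thus no two variables occur together in two equations. There are therefore no cancellations, and the graph is as stated. Heads and ports have degree at most $k+1=d$. All other variables have degree at most $3$.

Define the *share* of an equation at a variable $x$ as the fraction of $\Omega_{xx}$ that it contributes. The strength of an edge is the geometric mean of the shares, at its two endpoints, of the equation that creates it. There are three cases.

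- At a head, or at a ramp variable other than the last, the shares are $1/5$ and $4/5$.
- At the last ramp variable, or at a spine variable, there are at most three equal shares.
- At a port, the two equations have the same noise scale. The shares are $1/(1+c^2)$ and $c^2/(1+c^2)$, where $c\in[1/2,5/2]$ by Lemma 1.

Every share exceeds $1/8$. ■

We next describe what a measurement can see. For $0\le s\le T$, let $u_s$ be the node reached from the root by taking the first child $s$ times. Let $D_s$ be the set of cables placed at $u_s$ or below it. Let $\pi_s$ be the restriction of $\pi$ to the nodes outside the subtree rooted at $u_s$.

Note that $\pi_s$ determines $\pi_0,\dots,\pi_{s-1}$ and $D_s$. It also determines the cables at $u_s$, since this is the only unfilled node of depth $s$. Call a set of variables *$s$-crowded* if it meets at least $d$ cables of $D_s$.

**Lemma 3.** *For $1\le s\le T$, there is a law $\tilde P_{\pi_s}$ on $\mathbb R^p$ that depends only on $\pi_s$ and has the following property. If $S$ is not $s$-crowded, then the marginals of $P_\pi$ and $\tilde P_{\pi_s}$ on $S$ are within total variation distance $p^{-3d}$.*

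*Proof:* For a node $u$, let $Y_u=V_u^{-1}z$, where $z$ lists the variables $z_a$ of the cables at $u$. Construct $\tilde X$ from the same noises as $X$, with one change: for each $a\in D_s$ of depth greater than $s$, replace (3) by
$$\tilde h_a=v_aY_{u_s}.$$
Rules 1 and 2 do not involve the placement. Hence the law $\tilde P_{\pi_s}$ of $\tilde X$ depends only on $\pi_s$.

We first bound $h_a-\tilde h_a$. Let $u$ be a node of depth $t\geq1$ with parent $w$, and let $a$ be a cable at $u$. In (3), $y$ equals $V_wY_w$ plus spine and port noises of scale $\sigma_t$. So each of $h_a$ and $z_a$ equals $v_aY_w$ plus a combination of at most $p$ independent standard Gaussians, with coefficients at most $5\sigma_t/2$. Such a combination has $L^2$ norm at most $3\sqrt p\,\sigma_t$.

It follows that $V_u(Y_u-Y_w)$ has $L^2$ norm at most $3\sqrt{kp}\,\sigma_t$. By Lemma 1, for every cable $a'$,
$$\|v_{a'}(Y_u-Y_w)\|_{L^2}\le3p\,\Gamma^k\sigma_t.$$
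Telescoping along the path from $u_s$ gives, for every $a\in D_s$,

$$\|h_a-\tilde h_a\|_{L^2}\le\sum_{t>s}3p\,\Gamma^k\sigma_t\le6p\,\Gamma^k\sigma_{s+1}.\tag{5}$$

Let $\sigma_s\zeta$, with $\zeta\sim\mathcal N(0,I_k)$, be the vector of head noises at $u_s$. The differences $h_a-\tilde h_a$ involve only spine and port noises at $u_s$ and noises at deeper nodes. In particular, they do not involve $\zeta$.

Now choose $k$ cables of $D_s$ that include all those met by $S$. Let $V$ be the matrix of their vectors, and let $h,\tilde h\in\mathbb R^k$ list their heads in the two models. Condition on every noise except $\zeta$. Then $Y_{u_s}$ equals $\sigma_sV_{u_s}^{-1}\zeta$ plus a constant, so
$$\tilde h=\sigma_sVV_{u_s}^{-1}\zeta+\text{constant},$$
and $h-\tilde h$ is also constant.

Variables outside the cables of $D_s$ are constant and agree in the two models. Each variable of a chosen cable is its head plus a constant that is the same in both models. Thus $X_S$ and $\tilde X_S$ are obtained from $h$ and $\tilde h$ by the same map.

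Since $d_{\rm TV}(\mathcal N(0,I),\mathcal N(\mu,I))\le\|\mu\|/2$, the conditional distance is at most
$$\frac{\|V_{u_s}V^{-1}(h-\tilde h)\|}{2\sigma_s}\le\frac{\Gamma^k\|h-\tilde h\|}{2\sigma_s}.$$
Averaging over the other noises and using (5), we obtain
$$d_{\rm TV}(X_S,\tilde X_S)\le3p^2\,\Gamma^{2k}2^{-\ell}\le3p^{2-4d}\le p^{-3d}.$$
■

We now make the models faithful by the usual genericity argument. Suppose that $S$ does not separate $i$ from $j$. Then $\mathrm{Cov}(X_i,X_j\mid X_S)$ is a rational function of the free entries of $\Omega$ that is not identically zero. To see this, take a unit diagonal, put small nonzero weights on one path from $i$ to $j$ that avoids $S$, and put zero on all other edges.

Faithful models are therefore dense among the models with a given graph. For each $\pi$, choose a faithful $P'_\pi\in\mathcal G(p,d,1/10)$ that has the same graph as $P_\pi$ and satisfies $d_{\rm TV}(P'_\pi,P_\pi)\le p^{-3d}$. These models form our family.

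Consider an algorithm of cost at most (4). It takes at most $K=B^d/\big(8\binom rd\big)\le p^d$ samples. Draw $\pi$ uniformly at random and compare two runs of the algorithm:

- In the *real* run, all samples come from $P'_\pi$.
- In the *ideal* run, the samples of round $s$ come from $\tilde P_{\pi_s}$.

Let $\mathcal H_s$ consist of the seed and the ideal observations from the first $s$ rounds. The conditional law of $\mathcal H_s$ given $\pi$ depends only on $\pi_s$. Consequently,

$$\text{given }(\pi_s,\mathcal H_s),\text{ the placement }\pi\text{ is uniform over the extensions of }\pi_s.\tag{6}$$

*The ideal run rarely requests a crowded set.* Condition on $(\pi_{s-1},\mathcal H_{s-1})$, which fixes the list for round $s$. Only cables of $D_{s-1}$ with depth at least $s$ can belong to $D_s$. By (6), for each type, a uniformly random $1/B$ fraction of these cables does so, independently across types. Any $d$ given cables therefore all lie in $D_s$ with probability at most $B^{-d}$.

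A requested set meets at most $r$ cables, so it is $s$-crowded with probability at most $\binom rdB^{-d}$. Summing over all requests, the probability that some round $s$ requests an $s$-crowded set is at most $K\binom rdB^{-d}=1/8$.

*The ideal run rarely succeeds.* Given $\pi_T$, two cables of each type $(T+1,i)$ remain to be assigned to the two children of $u_T$. This leaves $2^k\ge4$ extensions. Their graphs are distinct, because the ports adjacent to a head identify the child at which its cable is placed. By (6), the ideal output is correct with probability at most $1/4$.

*The two runs usually agree.* Give both runs the same seed. As long as they agree and no crowded set has been requested, couple each pair of samples optimally. By Lemma 3 and the choice of $P'_\pi$, each pair differs with probability at most $2p^{-3d}$. The real run therefore succeeds with probability at most
$$\frac14+\frac18+2Kp^{-3d}<\frac12 .$$
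This is an average over $\pi$, so the success probability is below $1/2$ for some member of the family. ■

## IV. A Nearly Matching Algorithm

We now show that the exponent in Theorem 1 cannot be raised by more than 2. The algorithm estimates $\Sigma_A$ to small relative error for every set $A$ of size $d+1$. In each round it measures a random selection of the sets that are still unresolved. It then removes every set whose covariance can be inferred accurately from those measurements.

For a set $A$ and a matrix $W\succ0$ indexed by $A$, define a quadratic form on symmetric $p\times p$ matrices by
$$Q_{A,W}(H)=\|W^{-1/2}H_AW^{-1/2}\|_F^2 .$$
Inequalities between forms are understood pointwise. We will use two elementary facts:

$$|x^\top H_Ax|\le(x^\top Wx)\,Q_{A,W}(H)^{1/2},\qquad W'\preceq2W\ \Rightarrow\ Q_{A,W}\le4Q_{A,W'}.\tag{7}$$

**Algorithm 1**

Set $\varepsilon=\kappa^2/8$, $n=\lceil6p^{2+(d-1)/T}\rceil$ and $b=\lceil Cd^3\varepsilon^{-2}\log(pT)\rceil$, where $C$ is a large absolute constant. Initialize $U$ to the family of all $(d+1)$-subsets of $[p]$.

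1. In each of rounds $1,\dots,T-1$, provided $U$ is nonempty:
   - Draw $A_1,\dots,A_n$ independently and uniformly from $U$. For each $j$, form two sample covariance matrices $W_j$ and $\Psi_j$ of $X_{A_j}$, each from $b$ fresh samples.
   - Let $Q=\sum_jQ_{A_j,W_j}$. Let $\widehat\Sigma$ be a symmetric matrix $H$ that minimizes $\sum_j\|W_j^{-1/2}(H_{A_j}-\Psi_j)W_j^{-1/2}\|_F^2$.
   - For each $A\in U$ with $\widehat\Sigma_A\succ0$ and $Q_{A,\widehat\Sigma_A}\le16Q$, record $\widehat\Sigma_A$ and remove $A$ from $U$.
2. In round $T$, give up if $|U|>n$. Otherwise, for each $A\in U$, record the sample covariance matrix of $b$ fresh samples of $X_A$.
3. For each $i$ and each $S\not\ni i$ with $|S|\le d$, let $\hat v(i,S)$ be the conditional variance of $X_i$ given $X_S$, computed from a recorded block that contains $S\cup\{i\}$. Output as the neighborhood of $i$ a smallest set $S$ with
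$$\hat v(i,S)\le\frac{1+\varepsilon}{1-\varepsilon}\min_{S'}\hat v(i,S').$$

**Theorem 2.** *Let $p\ge r\ge d+1\geq 2$, $T\ge1$ and $\kappa\in(0,1)$. On every model in $\mathcal G(p,d,\kappa)$, Algorithm 1 recovers the graph with probability at least $2/3$. Its cost is*

$$O\!\left(T\,d^4\kappa^{-4}\,p^{2+(d-1)/T}\log(pT)\right).\tag{8}$$

*Proof:* The cost is at most $2Tnb(d+1)$, which gives (8). For correctness, we begin with the estimation error. Within a round, for a linear functional $\phi$ on symmetric matrices, let
$$\|\phi\|_*=\sup\{|\phi(H)|:Q(H)\le1\}.$$

**Lemma 4.** *With probability at least $5/6$, the following hold in all rounds.*

*(i) Every sample covariance matrix lies between $1-\varepsilon$ and $1+\varepsilon$ times its population value, in the semidefinite order.*

*(ii) In Step 1, $|\phi(\widehat\Sigma-\Sigma)|\le(\varepsilon/8)\|\phi\|_*$ for every $\phi$ that has $\|\phi\|_*<\infty$ and depends only on one principal block of size $d+1$.*

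*Proof:* We use two standard bounds [14], in which $C_1$ is an absolute constant. Each fails with probability at most $2e^{-x}$.

- For $b\ge d+1+x$, a sample covariance matrix of $b$ Gaussian vectors in dimension $d+1$ has relative error at most $C_1\sqrt{(d+1+x)/b}$.
- For independent standard Gaussians $g_i$, we have $|\sum_i\lambda_i(g_i^2-1)|\le C_1(\|\lambda\|_2\sqrt x+\|\lambda\|_\infty x)$.

Take $x$ to be a large constant times $d\log(pT)$. Part (i) follows from the first bound and a union bound over at most $2Tn$ matrices.

For (ii), condition on the past, on the sets $A_j$, and on matrices $W_j$ that satisfy (i). Define
$$L(H)=\big(W_j^{-1/2}H_{A_j}W_j^{-1/2}\big)_j,\qquad Z=\big(W_j^{-1/2}(\Psi_j-\Sigma_{A_j})W_j^{-1/2}\big)_j .$$
Then $Q(H)=\|L(H)\|_F^2$, and $L(\widehat\Sigma-\Sigma)$ is the orthogonal projection of $Z$ onto the range of $L$. A functional with finite norm has the form $\phi=\langle G,L(\cdot)\rangle$, where $G$ lies in that range and $\|G\|_F=\|\phi\|_*$. Hence $\phi(\widehat\Sigma-\Sigma)=\langle G,Z\rangle$.

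This is a sum $\sum_i\lambda_i(g_i^2-1)$. Its weights are the eigenvalues of the matrices
$$b^{-1}\,\Sigma_{A_j}^{1/2}W_j^{-1/2}G_jW_j^{-1/2}\Sigma_{A_j}^{1/2},$$
each repeated $b$ times. Since $\Sigma_{A_j}\preceq2W_j$, we get $\|\lambda\|_2\le2\|\phi\|_*/\sqrt b$ and $\|\lambda\|_\infty\le2\|\phi\|_*/b$. By the second bound, the error is at most $4C_1\sqrt{x/b}\,\|\phi\|_*$.

For each block, the functionals in (ii) form a Euclidean space under $\|\cdot\|_*$, of dimension at most $(d+1)^2$. Apply the last estimate to an orthonormal basis of each such space, and take a union bound over bases and rounds. By Cauchy–Schwarz, every $\phi$ in (ii) then has error at most $4C_1(d+1)\sqrt{x/b}\,\|\phi\|_*$. This is at most $(\varepsilon/8)\|\phi\|_*$ when $C$ is large. ■

Call a round *good* if (i) and (ii) hold in it. For $x\in\mathbb R^A$, let $\phi_x(H)=x^\top H_Ax$.

*Recorded blocks are accurate.* Suppose that $A$ is removed in a good round. By (7), $\|\phi_x\|_*\le4x^\top\widehat\Sigma_Ax$. By (ii), $|x^\top(\widehat\Sigma_A-\Sigma_A)x|\le(\varepsilon/2)\,x^\top\widehat\Sigma_Ax$ for all $x$. Therefore

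$$(1-\varepsilon)\Sigma_A\preceq\widehat\Sigma_A\preceq(1+\varepsilon)\Sigma_A.\tag{9}$$

By (i), the blocks recorded in Step 2 satisfy (9) as well.

*Most sets are removed.* Write $Q_A=Q_{A,\Sigma_A}$. We claim that a good round removes every $A\in U$ with $Q_A\le\sum_jQ_{A_j}$. For such a set, (i) and (7) give $Q_A\le4Q$, and hence $\|\phi_x\|_*\le2x^\top\Sigma_Ax$. By (ii), $\widehat\Sigma_A\succeq\Sigma_A/2$. A second use of (7) gives $Q_{A,\widehat\Sigma_A}\le4Q_A\le16Q$, which proves the claim.

**Lemma 5.** *Let $q_0,\dots,q_n$ be positive semidefinite quadratic forms on a space of dimension at most $p^2$. Then $q_j\le\sum_{l\ne j}q_l$ for all but at most $2p^2$ indices $j$.*

*Proof:* Pass to the quotient by the kernel of $\sum_lq_l$, and choose coordinates in which this sum is the identity. Each exceptional $q_j$ has an eigenvalue above $1/2$, while the traces of all the forms add up to at most $p^2$. ■

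Apply Lemma 5 to $Q_{A_0},Q_{A_1},\dots,Q_{A_n}$, where $A_0$ is one more uniform draw from $U$. By exchangeability, $A_0$ is exceptional with probability at most $2p^2/n$.

Let $U_s$ be the family left after round $s$, and let $\mathcal E_s$ be the event that the first $s$ rounds are good. We have shown that
$$\mathbb E\big[|U_s|\mathbf 1_{\mathcal E_s}\big]\le\frac{2p^2}n\,\mathbb E\big[|U_{s-1}|\mathbf 1_{\mathcal E_{s-1}}\big].$$
Since $|U_0|\le p^{d+1}$, Markov's inequality gives
$$\mathbb P\big[\mathcal E_{T-1}\text{ and }|U_{T-1}|>n\big]\le\frac{(2p^2)^{T-1}p^{d+1}}{n^T}\le\frac16 .$$
Thus, with probability at least $2/3$, every block is recorded and satisfies (9).

*The neighborhoods are correct.* A conditional variance is a minimum of $x^\top\Sigma x$ over an affine set of vectors. So (9) implies that $\hat v(i,S)$ is within a factor $1\pm\varepsilon$ of $\mathrm{Var}(X_i\mid X_S)$. This variance is always at least $1/\Omega_{ii}$, with equality when $S\supseteq N(i)$. If $S$ omits a neighbor $j$, then
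$$\mathrm{Var}(X_i\mid X_S)\ge\mathrm{Var}\big(X_i\mid X_{[p]\setminus\{i,j\}}\big)\ge\frac1{(1-\kappa^2)\Omega_{ii}}.$$
Finally, $\big(\frac{1-\varepsilon}{1+\varepsilon}\big)^2\ge1-4\varepsilon>1-\kappa^2$. The sets that pass the test in Step 3 are therefore exactly those that contain $N(i)$, and the smallest is $N(i)$ itself. ■

## V. Consequences for Active Learning

Combining the two theorems gives the following trade-off.

**Corollary 1.** *Fix $d\ge3$, $r\ge d+1$, $0<\kappa\le1/10$ and $T\geq1$. The following hold for all sufficiently large $p$, with positive constants $c,C$ that do not depend on $p$.*

*(a) If $T\le d$, then*
$$c\,(p/\log p)^{d/T}\ \le\ n_T\ \le\ C\,p^{2+(d-1)/T}\log p .$$

*(b) For fixed $\alpha>2$, we have $n_T>p^\alpha$ if $T<d/\alpha$, and $n_T\le p^\alpha$ if $T>(d-1)/(\alpha-2)$.*

*(c) If $d>2T^2+T$, then $n_{T+1}\le p^{-c}\,n_T$.*

*Proof:* Parts (a) and (b) follow directly from (4) and (8). The hypothesis of (c) is equivalent to $2+(d-1)/(T+1)<d/T$. ■

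This limits how far the guarantees of [1] can be improved. Suppose that one seeks a cost of the form $f(d,r,\kappa)\,p^2\,\mathrm{polylog}(p)$ on faithful models, with no dependence on the margins in (A2). By Theorem 1, one round cannot achieve this for any $d\ge3$. The $\lceil\log_2d\rceil+1$ rounds of SC-AdPaCT cannot achieve it for any $d\ge11$, however the measurements are chosen. On the other hand, $d$ rounds bring the exponent below 3 once $r\ge d+1$.

Three questions remain open. First, we determine the exponent only to within an additive 2. Second, the bound (4) is informative only when $r$ is below roughly $p^{1/T}$, and we do not know how many rounds are needed with larger measurements. Third, our hard models do not satisfy (A2) with margins that are independent of $p$. We have therefore not determined how interaction affects the constant $C_0^d$ of [1] when $m$ and $M$ are fixed.
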